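# Two Spikes Suffice: Lower Bounds for the Conditional Gradient and Exchange Methods in Noiseless Fourier Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eftekhari and Thompson showed that the fully-corrective conditional gradient method (CGM) over nonnegative measures is equivalent to the exchange method (EM) for the dual program. After $l$ iterations, their bounds are $O(1/l)$ for the objective and $O(1/\sqrt l)$ for the dual iterate. We test these bounds on $m$ noiseless low-pass Fourier measurements of two equal spikes, $2h$ Rayleigh lengths apart, with exact subproblem solves and a total variation budget of twice the true mass. Given $l$ and $0<\varepsilon\le1/2$, and for $m$ at least a polynomial in $l/\varepsilon^2$, we choose $h$ and a quadratic loss with frequency weights within $\varepsilon$ of one for which the two errors are $\Omega(\varepsilon^2/l)$ and $\Omega(\varepsilon/\sqrt l)$. Neither rate can therefore be improved uniformly in $m$, even on this family.

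For ordinary least squares, small $h$ and $m\ge h^{-4}$, we show that the methods first select a second point within $2h$ of the midpoint of the pair after order $h^{-4}$ iterations, up to a factor $\log^2(1/h)$. The preceding iterate has $\Omega(h^{-4})$ spikes, all of them spurious. The proof rests on a Wronskian identity for the residual.

## 1. Introduction

We are concerned with the program

$$
\min_{x}\ L\Big(\int_{\mathbb I}\Phi(t)\,x(dt)-y\Big)\quad\text{subject to}\quad \|x\|_{TV}\le1,\ \ x\ge0, \tag{1}
$$

over Borel measures on a compact set $\mathbb I$. The dictionary $\Phi:\mathbb I\to\mathbb C^m$ is continuous, and the loss $L$ is $\gamma$-smooth and $\gamma^{-1}$-strongly convex. With $L_\circ$ denoting the Fenchel conjugate of $L$, the dual is the semi-infinite program

$$
\max_{\lambda,\ \alpha\ge0}\ \operatorname{Re}\langle\lambda,y\rangle-L_\circ(-\lambda)-\alpha\quad\text{subject to}\quad \operatorname{Re}\langle\lambda,\Phi(t)\rangle\le\alpha,\ \ t\in\mathbb I. \tag{2}
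$$

Eftekhari and Thompson [1] proved that CGM for Program (1), as proposed in [2], and EM for Program (2) select the same points. From the $O(1/l)$ rate of CGM they deduced the same rate for EM, and the rate $O(1/\sqrt l)$ for its iterates. For atoms of unit norm, the constants depend only on $\gamma$.

The standard example showing that $1/l$ is optimal has a dense minimizer, which no combination of $l$ atoms approximates well [3]. The problems that motivate [1] are quite different. Their minimizers are sparse, and their dictionaries are smooth, translation-invariant Chebyshev systems in one variable. It is natural to ask whether this structure gives a better rate.

**Contribution.** We take the Fourier dictionary from the numerical example of [1], two equal spikes of total mass $1/2$, no noise, and exact subproblem solves.

- For every $\gamma>1$, both rates of [1] are optimal among bounds that are uniform in $m$. The hard loss is a weighted sum of squares. The weights and the separation depend on $l$, and $m$ is polynomially large in $l$.
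- For the unweighted loss, we determine up to logarithms how long the methods take to separate the spikes. The answer is the fourth power of the super-resolution factor, provided $m$ is at least that large. In particular, no bound uniform in $m$ and in the separation can be better than $1/l^2$.
- It is remarked in [1, Section 8] that CGM creates spurious spikes in practice. For the unweighted loss we prove that it must. When the pair is close enough, some iterate has $\Omega(m)$ spikes.

**Outline.** Section 2 describes the example and Section 3 recalls the two methods. Section 4 states the results, which are proved in the appendices. Section 5 discusses related work, Section 6 explains the mechanism, and Section 7 lists what remains open.

## 2. Motivation

Let $m=2N+1$. We measure position in Rayleigh lengths, so that $\mathbb I=\mathbb R/m\mathbb Z$, and we write $|t|$ for the distance from $t$ to $0$. The dictionary, the true measure and the data are

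$$
\Phi(t)=m^{-1/2}\big[e^{2\pi ijt/m}\big]_{j=-N}^{N},\qquad \dot x=\tfrac14(\delta_{-h}+\delta_h),\qquad y=\int\Phi\,d\dot x. \tag{3}
$$

The atoms have unit norm, and the super-resolution factor is $1/(2h)$. The loss is

$$
L(z)=\frac12\sum_{j=-N}^Nw_j|z_j|^2,\qquad w_j=w_{-j},\qquad |w_j-1|\le\varepsilon\le\tfrac12. \tag{4}
$$

It satisfies the assumption of [1] with $\gamma=1/(1-\varepsilon)$. Equivalently, the spikes are observed through a low-pass filter with a small ripple in its passband. Ordinary least squares is the case $w\equiv1$.

As a recovery problem, this is as benign as one could wish. Programs (1) and (2) have optimal value zero, $\dot x$ is a minimizer, and the dual solution is $\lambda_d=0$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants. We always assume that $m\ge m_0$ is odd and that $0<h\le h_0$, for a large absolute constant $m_0$ and a small absolute constant $h_0$.

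## 3. Conditional Gradient and Exchange Methods

Set $K_w(t)=m^{-1}\sum_jw_je^{2\pi ijt/m}$. CGM starts from $x^0=0$ and $T^0=\emptyset$. The gradient of the objective at $x^l$ is the function

$$g_l=K_w*(x^l-\dot x).$$

One iteration has two steps:

1. Choose a global minimizer $t^{l+1}$ of $g_l$, and put $T^{l+1}=T^l\cup\{t^{l+1}\}$.
2. Let $x^{l+1}$ solve Program (1) among measures supported on $T^{l+1}$.

Both steps are exact, and the stopping tolerance is zero. Our results hold however ties are broken. We write $v^l$ for the objective value at $x^l$, which here equals the optimality gap.

EM obtains its iterate $\lambda^{l+1}$ by solving Program (2) with the constraints in $T^l$, and then adds a most violated constraint. By [1, Proposition 2] and its proof, the two methods generate the same sets when they break ties alike. The value of this EM subproblem is $v^l$, and

$$\lambda^{l+1}=-\nabla L\Big(\int\Phi\,dx^l-y\Big).$$

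For (3) and (4), Propositions 1 and 3 of [1] give

$$
v^l\lesssim\frac1l,\qquad \|\lambda^{l+1}-\lambda_d\|_2\lesssim\frac1{\sqrt l}. \tag{5}
$$

## 4. Lower Bounds for CGM and EM

The first point selected is the midpoint of the pair. We define the *resolution time* as the first iteration at which another point is selected nearby:

$$\tau=\min\{l:\ 0<|t^l|\le2h\}.$$

For $l<\tau$, every spike of $x^l$ is at distance at least $h$ from both true spikes. The error cannot be small during this period; see Appendix A for the proof.

**Proposition 1. (Error before resolution)** *For (3) and any loss (4), we have $t^1=0$ and*

$$v^l\gtrsim h^8,\qquad\|\lambda^{l+1}-\lambda_d\|_2\gtrsim h^4\qquad(1\le l<\tau).$$

*Consequently $\tau\lesssim h^{-8}$.*

An arbitrarily small fixed ripple is enough to attain this last order; see Appendix B.

**Proposition 2. (Resolution time with a ripple)** *Let $0<\varepsilon\le1/2$ and $m\ge Ch^{-28}$. There are weights satisfying (4) for which CGM and EM, applied to (3), have*

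$$\tau\ge c\,\varepsilon^2h^{-8}.$$

Without a ripple, the exponent is four; see Appendix C.

**Proposition 3. (Resolution time for least squares)** *For (3) with $w\equiv1$,*

$$c\min\{m,h^{-4}\}\le\tau\le Ch^{-4}\log^2(1/h).$$

*Moreover, $x^{\tau-1}$ gives positive mass to at least $c\min\{m,h^{-4}\}$ points.*

**Corollary 4. (Limits to improving (5))** *Let $l\ge1$.*

*(a) If $0<\varepsilon\le1/2$ and $m\ge C(l/\varepsilon^2)^{7/2}$, there are $h$ and weights satisfying (4) such that*

$$v^l\ge c\,\varepsilon^2/l,\qquad\|\lambda^{l+1}-\lambda_d\|_2\ge c\,\varepsilon/\sqrt l.$$

*(b) If $w\equiv1$ and $m\ge Cl$, there is $h$ such that $v^l\ge c/l^2$ and $\|\lambda^{l+1}-\lambda_d\|_2\ge c/l$.*

Indeed, take $h=c'(\varepsilon^2/l)^{1/8}$ in (a) and $h=c'l^{-1/4}$ in (b), with $c'$ a small absolute constant. Propositions 2 and 3 give $\tau>l$, and Proposition 1 applies.

## 5. Related Work

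The classical $\Omega(1/l)$ bound for CGM comes from a dense minimizer on the simplex [3], and [4] proves a bound of the same order for a regularized cutting-plane method. Garber [5, Theorem 2] obtains $\Omega(1/l)$ with a minimizer at a vertex of a simplex, using an oracle that breaks ties adversarially. More recent lower bounds concern strongly convex feasible sets [6, 7, 8], and [8] includes an $\Omega(1/l^2)$ bound for the fully-corrective method. These results do not cover the Fourier dictionary. In our example that dictionary is prescribed, two atoms represent the data exactly, and ties play no role.

For optimization over measures, Pieper and Walter [9] and Flinth, de Gournay and Weiss [10] prove eventual linear convergence of closely related methods. They assume a nondegenerate dual solution, which excludes $\lambda_d=0$, and their constants depend on the instance.

Elvira, Gribonval, Soussen and Herzet [11] point out that the first greedy atom misses both spikes of a Gaussian pair. Poon and Peyré [12] observe numerically, in two dimensions, that a Frank–Wolfe method keeps creating small spikes when a certain precertificate is degenerate. This is the closest precedent we know for the mechanism studied here. We are not aware of an earlier lower bound on the number of iterations, or of spurious spikes, that is polynomial in the super-resolution factor.

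Several of our tools are borrowed. Testing against nonnegative trigonometric polynomials is standard in the stability theory of positive super-resolution [13]. The ripple is built from a Rudin–Shapiro polynomial [14]. Formally, the residual in Proposition 3 approaches the solution of an $L^4$ extremal problem for band-limited functions. Related problems, and the decay and zeros of their solutions, are studied in [15, 16]. That theory suggested the decay rate in Appendix C, although we use none of its results.

## 6. Geometric Insights

This section is informal. The gradient $g_l$ is nonnegative at the midpoint, and its average over the two true spikes is negative. Together with the bandwidth limit, this makes it flat near the origin. Its global minimum can lie within $2h$ of the origin only if

$$-\min g_l\lesssim h^4\|g_l\|_\infty.$$

In the language of EM, every other violated constraint must be repaired to relative accuracy $h^4$ before the relevant one is selected.

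For least squares, the competing violations are side lobes. They have relative height about $1/|t|$, so about $h^{-4}$ of them need attention. The difficulty is to rule out that a few well-placed spikes cancel all the distant lobes at once. The Wronskian identity (9) does this, by expressing the size of the distant lobes in terms of a quantity computed near the origin.

A ripple of size $\varepsilon$ can instead produce $M$ echoes of height about $\varepsilon/\sqrt M$. These exceed the threshold $h^4$ until $M$ is of order $\varepsilon^2h^{-8}$.

## 7. Future Directions

Corollary 4 chooses an instance for each $l$. It does not describe the limit $l\to\infty$ on a fixed instance. We have not tried to minimize $m$ in Proposition 2, and we do not know whether $1/l^2$ is the worst-case rate of least squares over all measures with a bounded number of spikes. Our proofs also use the slack in the total variation constraint, so the case $\|\dot x\|_{TV}=1$ remains open.

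The example supports the modification proposed in [1, Section 8], in which EM enforces all constraints in a neighborhood of each selected point. If the radius is at least $h$, the neighborhood of $t^1=0$ contains both true spikes. The next subproblem, solved exactly, then attains the optimal value.

## Appendix A. Preliminaries and Proof of Proposition 1

Let $\mathcal P$ be the span of $e^{2\pi ijt/m}$ for $|j|\le N$. Function norms refer to Lebesgue measure on $\mathbb I$. Put

$$K(t)=\frac{\sin\pi t}{m\sin(\pi t/m)},\qquad k(t)=(1+|t|)^{-2}.$$

For $\psi\in\mathcal P$ and any measure $\nu$, we have $\int\psi\,d\nu=\int\psi\,(K*\nu)\,dt$. We also use the following standard facts [17]:

- $\sum_{j=1}^m|\psi(t+j)|^2=\|\psi\|_2^2$ for every $t$, and hence $\|\psi\|_\infty\le\|\psi\|_2$.
- $\|\psi'\|_\infty\le\pi\|\psi\|_\infty$ (Bernstein's inequality).
- $|\psi^{(p)}|\lesssim k*|\psi|$ for $p=0,1,2$. This holds because the de la Vallée Poussin kernel reproduces $\mathcal P$, and it and its first two derivatives are $O(k)$.

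With $q=\lfloor m/8\rfloor$, define

$$F(t)=\Big(\frac{\sin(\pi qt/m)}{q\sin(\pi t/m)}\Big)^6,\qquad S(t)=\frac{m^2}{\pi^2}\sin^2\frac{\pi t}m.$$

These are trigonometric polynomials of degrees $3(q-1)\le N-3$ and $1$. They satisfy $0\le F\lesssim(1+|t|)^{-6}$, $F\gtrsim1$ on $[-1,1]$, and $S\asymp|t|^2$.

Call a finitely supported measure $x\ge0$ *unresolved* if it has no mass in $\{0<|t|\le2h\}$. For such a measure, set

$$\nu=x-\dot x,\qquad g=K*\nu,\qquad\rho=\|g\|_2,\qquad H=k*|g|+\rho k.$$

Write $\nu=\nu_0+\mu$, where $\nu_0$ is the restriction of $\nu$ to $[-1,1]$ and $\mu\ge0$. Note that $\|H\|_2+\|H\|_\infty\lesssim\rho$, and that $H(t)\asymp H(t')$ when $|t-t'|\le2$.

**Lemma 5.** *If $x$ is unresolved and has at most $n\ge1$ spikes, then:*

*(a) $\rho\gtrsim h^4$ and $\int t^4\,d|\nu_0|\lesssim\rho$;*

*(b) $\mu([t-1,t+1])\lesssim H(t)$ for every $t$;*

*(c) $|\int\psi\,d\nu_0|\lesssim\rho\|\psi\|_{C^4[-1,1]}$ for every $\psi\in C^4[-1,1]$;*

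*(d) $\|x\|_{TV}\le\frac12+C\rho\sqrt n$.*

*Proof.* The polynomial $FS\cdot(S-S(2h))\in\mathcal P$ is nonnegative on the support of $x$. It is at most $-ch^4$ at $\pm h$, and its $L^2$ norm is $O(1)$. Integrating it against $\nu$ gives $\rho\gtrsim h^4$.

Next let $\psi_a(t)=F(t-a)S(t)^2/(1+|a|)^4$. Then $\psi_a\in\mathcal P$ and $0\le\psi_a(t)\lesssim k(t-a)$, so

$$\int\psi_a\,dx=\int\psi_ag\,dt+\int\psi_a\,d\dot x\lesssim(k*|g|)(a)+h^4k(a)\lesssim H(a).$$

Taking $a=0$ completes (a). Since $\psi_a\gtrsim1$ on $[a-1,a+1]\setminus[-1,1]$, we also obtain (b). By Fubini's theorem, (b) implies that every $\Psi\ge0$ satisfies

$$
\int\Psi\,d\mu\lesssim\int H(t)\max\{\Psi(s):s\in\operatorname{supp}\mu,\ |s-t|\le1\}\,dt, \tag{6}
$$

where an empty maximum is zero.

For $p=0,\dots,3$, the polynomial $\phi_p=F\cdot(S'/2)^p\in\mathcal P$ is $O(k)$ and equals $t^p+O(|t|^{p+2})$ near zero. Hence

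$$\Big|\int\phi_p\,d\nu_0\Big|\le\Big|\int\phi_pg\,dt\Big|+\int|\phi_p|\,d\mu\lesssim\rho.$$

Any $\psi$ of unit $C^4$ norm is a combination of the $\phi_p$ with bounded coefficients, plus a remainder $O(t^4)$. Together with (a), this gives (c).

Finally, (6) and Cauchy–Schwarz give $\|\mu\|_{TV}\lesssim\rho\sqrt n$. Applying (c) to $\psi=1$ yields (d). ∎

**Lemma 6.** *Let $g\in\mathcal P$ be real, with $\|g\|_\infty\le1$, $g(0)\ge0$ and $g(h)+g(-h)\le0$. If $g\ge-\sigma^4$ for some $\sigma\ge2h$, then $|g^{(p)}(0)|\lesssim\sigma^{4-p}$ for $p=0,\dots,3$.*

*Proof.* By Bernstein's inequality, $g(t)=\sum_{p\le3}a_pt^p+O(t^4)$. Evaluating the even part $g_e$ at $h$ and at $\sigma$ gives

$$a_0+a_2h^2\le Ch^4,\qquad a_0+a_2\sigma^2\ge-C\sigma^4.$$

Subtraction shows that $a_2\ge-C\sigma^2$. Since $a_0\ge0$, the first inequality then gives $a_2\le Ch^2$ and $a_0\lesssim\sigma^4$. The odd part satisfies $|g_o|\le g_e+\sigma^4\lesssim\sigma^4$ on $[-\sigma,\sigma]$. Evaluating it at $\sigma/2$ and $\sigma$ bounds $a_1$ and $a_3$. ∎

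For the iterates of CGM, put

$$\rho_l=\sqrt{2v^l},\qquad V_l=-\min g_l.$$

Parseval's identity and (4) give $\rho_l\asymp\|K*(x^l-\dot x)\|_2\asymp\|g_l\|_2=\|\lambda^{l+1}\|_2$, and also $\|g_l\|_\infty\le2\rho_l$.

**Proof of Proposition 1.** The function

$$-g_0(t)=\frac1{2m}\sum_jw_j\cos\frac{2\pi jh}m\cos\frac{2\pi jt}m$$

has positive coefficients when $h\le1/2$. Its unique maximizer is therefore $t^1=0$. For $l<\tau$ the iterate is unresolved, so Lemma 5(a) gives $\rho_l\gtrsim h^4$. Comparison with (5) gives $\tau\lesssim h^{-8}$. ∎

The next lemma shows that the total variation constraint has no effect in the range we need.

**Lemma 7.** *There is an absolute $c_0>0$ such that, for any loss (4) and $l_*=\min\{\tau-1,\lfloor c_0h^{-8}\rfloor\}$, the following hold for $1\le l\le l_*$:*

*(a) $g_l\ge0$ on $T^l$ and $g_l=0$ on $\operatorname{supp}x^l$, and hence $\rho_l^2=-\frac14(g_l(h)+g_l(-h))\le V_l/2$;*

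*(b) if $l<l_*$, then $\rho_{l+1}^2\le\rho_l^2-V_l^2/2$;*

*(c) if $l=\tau-1$, then $V_l\lesssim h^4\|g_l\|_\infty$.*

*Proof.* We show by induction that $x^l$ minimizes the loss over all nonnegative measures on $T^l$, and that $\rho_l^4\le C_1h^8/l$ for an absolute $C_1$. Part (a) consists of the optimality conditions for this problem, combined with $\rho_l^2=\int g_l\,d(x^l-\dot x)$.

Let $\tilde x$ minimize the loss over nonnegative measures on $T^l$, with value $\tilde\rho^2/2$. It exists because the zero frequency controls the mass. If $l=1$, comparison with $\delta_0/2$ gives $\tilde\rho\lesssim h^2$.

If $l>1$, abbreviate $\rho=\rho_{l-1}$ and $V=V_{l-1}$. Adding mass $V/2$ at $t^l$ to $x^{l-1}$ gives

$$\tilde\rho^2\le\rho^2-V^2+K_w(0)V^2/4\le\rho^2-V^2/2.$$

Since $V\ge2\rho^2\gtrsim h^4\rho$, Lemma 6 applies to $g_{l-1}/(2\rho)$ with some $\sigma\asymp(V/\rho)^{1/4}$. Expanding at zero and using $g_{l-1}(0)\ge0$, we find

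$$\rho^2=-\tfrac14\big(g_{l-1}(h)+g_{l-1}(-h)\big)\lesssim\rho\sigma^2h^2.$$

Thus $V\gtrsim\rho^3/h^4$, and therefore $\tilde\rho^{-4}\ge\rho^{-4}+ch^{-8}$.

In both cases $\tilde\rho^4\le C_1h^8/l$. Lemma 5(d) now gives $\|\tilde x\|_{TV}\le\frac12+Ch^2l^{1/4}\le1$ if $c_0$ is small. So $\tilde x$ is feasible for the CGM subproblem, and $\rho_l=\tilde\rho$. This completes the induction and proves (b).

For (c), let $U=\|g_l\|_\infty$ and $\sigma=\max\{2h,(V_l/U)^{1/4}\}$. Lemma 6 gives $|g_l'|\lesssim U\sigma^3$ on $[-\sigma,\sigma]$. As $g_l(0)\ge0$ and $|t^{l+1}|\le2h$, we get $V_l\lesssim U\sigma^3h$. This forces $\sigma\lesssim h$, which proves (c). ∎

## Appendix B. Proof of Proposition 2

Let $c_1,c_2\le\min\{1,c_0\}$ be small absolute constants, chosen below. We may assume that $c_1\varepsilon^2h^{-8}\ge8$, since otherwise the claim follows from $\tau\ge2$. Let $M$ be the largest power of two not exceeding $c_1\varepsilon^2h^{-8}$.

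The Rudin–Shapiro construction [14] provides signs $\xi_1,\dots,\xi_M$ such that $|\sum_p\xi_pe^{ip\vartheta}|\le\sqrt{2M}$ for all real $\vartheta$. Taking $\vartheta=0$ shows that each sign occurs at least $M/4$ times. Define

$$\beta=\frac{\varepsilon}{\sqrt{8M}}\ge\frac{h^4}{\sqrt{8c_1}},\qquad D=\Big\lfloor\frac m{4M}\Big\rfloor,\qquad w_j=1+2\beta\sum_{p=1}^M\xi_p\cos\frac{2\pi jpD}m.$$

These weights satisfy (4), and

$$
K_w=K+\beta\sum_{1\le|p|\le M}\xi_{|p|}K(\cdot-pD). \tag{7}
$$

The points $pD$ with $|p|\le M$ are $D$-separated on $\mathbb I$.

Suppose that $l=\tau-1\le c_2M$. Lemma 7 applies, and $U:=\|g_l\|_\infty\ge V_l\ge2\rho_l^2\gtrsim h^8$. We will contradict Lemma 7(c).

*Splitting the residual.* Since $x^l$ has at most $M$ spikes, some interval $(b,b')\subset[D/8,D/4]$ of length $D/(8M+8)$ contains no $|t|$ with $t\in\operatorname{supp}x^l$. Write $x^l-\dot x=\nu_1+\nu_2$, where $\nu_1$ is supported on $\{|t|\le b\}$ and $\nu_2\ge0$ is supported on $\{|t|\ge b'\}$. Put $f=K*\nu_1$ and $Q=\|f\|_\infty$.

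We have $|K(t)|\lesssim1/|t|$ and $\|\nu_1\|_{TV}\le3/2$. Hence $|f(t)|\lesssim M/D$ for $|t|\ge b'$, and $|f(t)|\lesssim1/D$ for $|t|\ge D/2$. Any $t$ is at distance less than $D/2$ from at most one of the points $pD$. With $\eta=CM/D$, (7) therefore gives

$$|K_w*\nu_1-f|\le\beta Q+\eta\ \text{ on }\mathbb I,\qquad|K_w*\nu_1|\le\beta Q+\eta\ \text{ on }\operatorname{supp}\nu_2.$$

*The distant spikes have little energy.* Let $Z=\|K_w*\nu_2\|_2$. The measure $\nu_2$ is nonnegative and has at most $l$ spikes, and $F\ge0$. So

$$\|\nu_2\|_{TV}^2/l\le\sum_s\nu_2(\{s\})^2\lesssim\|F*\nu_2\|_2^2\lesssim\|K*\nu_2\|_2^2\lesssim Z^2.$$

Since $g_l$ vanishes on the support of $\nu_2$,

$$Z^2\lesssim\int K_w*\nu_2\,d\nu_2=-\int K_w*\nu_1\,d\nu_2\lesssim(\beta Q+\eta)\sqrt l\,Z.$$

Thus $Z\lesssim\sqrt l(\beta Q+\eta)$, and

$$U\le Q+\beta Q+\eta+Z\lesssim Q+\sqrt M\eta.$$

Now $\sqrt M\eta\lesssim h^{-20}/m$ and $\eta\lesssim h^{-16}/m$. If the constant in the hypothesis $m\ge Ch^{-28}$ is large, it follows that $Q\gtrsim U\gtrsim h^8$ and $\eta\le\beta Q/4$.

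*An echo survives.* Choose $t_*$ with $|f(t_*)|=Q$. Since $Q>\eta$, we have $|t_*|\le D/4$. By (7),

$$|(K_w*\nu_1)(t_*+pD)-\beta\xi_pf(t_*)|\le\eta\qquad(1\le p\le M).$$

At least $M/4$ indices satisfy $\xi_pf(t_*)=-Q$. Because $D$ is an integer,

$$\sum_{p=1}^M|(K_w*\nu_2)(t_*+pD)|^2\le Z^2.$$

One of those indices therefore has $|(K_w*\nu_2)(t_*+pD)|\le2Z/\sqrt M\lesssim\sqrt{c_2}\,\beta Q$. For small $c_2$, we conclude that

$$V_l\ge\beta Q/2\gtrsim c_1^{-1/2}h^4U.$$

The implied constant does not depend on $c_1$, so a small $c_1$ contradicts Lemma 7(c). Hence $\tau>c_2M\gtrsim\varepsilon^2h^{-8}$. ∎

## Appendix C. Proof of Proposition 3

Now $w\equiv1$. Call an unresolved measure $x$ *stationary* if $g=0$ on $\operatorname{supp}x$ and $g(0)\ge0$. By Lemma 7, $x^l$ is stationary for $1\le l\le l_*$.

In Sections C.1–C.4, $x$ is stationary, and we divide $\nu,\nu_0,\mu,g$ and $H$ by $\rho$. Thus $\|g\|_\infty\le\|g\|_2=1$. The measure $g\nu$ is supported on $\{\pm h\}$ and has total mass one. In particular, $g(h)+g(-h)<0$.

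### C.1. Two identities

For complex $z$, define

$$\operatorname{cs}z=\frac{\pi/m}{\sin(\pi z/m)},\qquad\operatorname{ct}z=\frac\pi m\cot\frac{\pi z}m,$$

$$A(z)=\int e^{-i\pi s}\operatorname{cs}(z-s)\,\nu(ds),\qquad B(z)=\int e^{i\pi s}\operatorname{cs}(z-s)\,\nu(ds).$$

The integrands are $m$-periodic in $s$ because $m$ is odd. With $u=e^{i\pi z}A$ and $u^*=e^{-i\pi z}B$, we have $u-u^*=2\pi ig$.

**Lemma 8.** *For $\operatorname{Im}z>0$,*

$$
\int g(t)^2\operatorname{ct}(t-z)\,dt-\int g(s)\operatorname{ct}(s-z)\,\nu(ds)=\frac{u(z)^2-A(z)B(z)}{2\pi i}. \tag{8}
$$

*Moreover, $\int g'\,d\nu=0$, and away from the support of $\nu$,*

$$
W(z):=AB+\frac{A'B-AB'}{2\pi i}=\int\big[g(s)\operatorname{cs}^2(z-s)+2g'(s)\operatorname{ct}(z-s)\big]\nu(ds). \tag{9}
$$

*Proof.* Put $\zeta=e^{2\pi i(t-z)/m}$ and $E(t)=e^{-i\pi(t-z)}\operatorname{cs}(t-z)$. Then

$$\operatorname{ct}(t-z)=\frac{\pi i}m\,\frac{\zeta+1}{\zeta-1},\qquad E(t)=\frac{2\pi i}m\,\frac{\zeta^{-N}}{\zeta-1}.$$

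The pole at $\zeta=1$ cancels in $\psi(t)=g(t)\operatorname{ct}(t-z)-g(z)E(t)$, so $\psi\in\mathcal P$. For real $t$ we have $|\zeta|>1$. Hence $E$ contains only frequencies below $-N$, and $\int gE\,dt=0$. Also $\int E\,d\nu=-u(z)$. The equality $\int\psi g\,dt=\int\psi\,d\nu$ now shows that the left side of (8) is $u(z)g(z)$, which equals the right side.

For (9), observe that

$$W=\frac{u^*u'-u(u^*)'}{2\pi i}=ug'-u'g.$$

At a point $s$ of the support of $\nu$, the function $u$ has a simple pole with residue $\nu(\{s\})$. The principal part of $W$ there is

$$\nu(\{s\})\Big[\frac{g(s)}{(z-s)^2}+\frac{2g'(s)}{z-s}\Big].$$

The difference between the two sides of (9) is therefore entire and periodic. It tends to $\pm(2\pi i/m)\int g'\,d\nu$ as $\operatorname{Im}z\to\pm\infty$. By Liouville's theorem it is constant, so both limits are zero. ∎

### C.2. Decay of the residual

**Lemma 9.** *Suppose that $g\ge-\theta$ on $\{|t|\ge1/2\}$, where $\theta\ge0$. Then $\int_{|t|\ge r}H^2\lesssim1/r$ whenever $r\ge1$ and $r\theta\le1$.*

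*Proof.* At $s\in\operatorname{supp}\mu$ we have $g(s)=0$. Taylor's formula gives $|g'(s)|\le\theta/a+CaH(s)$ for $0<a\le1/2$. Optimizing in $a$ if $\theta\le H(s)$, and using $|g'|\lesssim H$ otherwise, we obtain

$$
|g'(s)|\lesssim\sqrt{\theta H(s)}. \tag{10}
$$

Let

$$\Lambda^2=1+\sup_{r\ge1,\ r\theta\le1}\ r\int_{|t|\ge r}H^2,$$

which is finite because $\mathbb I$ is bounded. For $R\ge4$ with $R\theta\le1$,

$$
\int\frac{H\,dt}{R+|t|}\lesssim\frac{\Lambda\log R}R,\qquad\int\frac{(1+|t|)H^{3/2}\,dt}{(R+|t|)^2}\lesssim\frac{\Lambda^{3/2}}{R^{3/2}}. \tag{11}
$$

Indeed, on a dyadic shell $r\le|t|\le2r$ with $1\le r\le R$, Hölder's inequality gives $\int H\lesssim\Lambda$ and $\int H^{3/2}\lesssim\Lambda^{3/2}r^{-1/2}$. On $\{|t|\ge R\}$, apply Hölder's inequality with $\int_{|t|\ge R}H^2\le\Lambda^2/R$. On $[-1,1]$, use $H\lesssim1$.

Assume also that $R\le m/2$, and take $z=iR$. For real $s$,

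$$|\operatorname{cs}(iR-s)|+|\operatorname{ct}(iR-s)|\lesssim\frac1{R+|s|},\qquad|\operatorname{Re}\operatorname{ct}(iR-s)|\lesssim\frac{|s|}{(R+|s|)^2}.$$

Each derivative of $\operatorname{cs}$ or $\operatorname{ct}$ improves the first bound by a factor $1/(R+|s|)$. We estimate integrals against $\nu_0$ by Lemma 5(c), and integrals against $\mu$ by (6), (10) and (11). At $z=iR$, this gives

$$|A|+|B|\lesssim\frac{\Lambda\log R}R,\qquad|A'|+|B'|\lesssim\frac{\Lambda\log R}{R^2}.$$

In the same way, (9) gives

$$|\operatorname{Re}W|\lesssim R^{-2}+\sqrt\theta\,\Lambda^{3/2}R^{-3/2}\lesssim\Lambda^{3/2}R^{-2}.$$

Since $|u|=e^{-\pi R}|A|$, the definition of $W$ now yields

$$|\operatorname{Re}(u^2-AB)|\lesssim\Lambda^{3/2}R^{-2}+\Lambda^2R^{-3}\log^2R.$$

Next, $\operatorname{Im}\operatorname{ct}(t-iR)=\frac\pi m\coth(\frac{\pi R}m)\,(1-\chi(t))$, where

$$\chi(t)=\frac{\sin^2(\pi t/m)}{\sin^2(\pi t/m)+\sinh^2(\pi R/m)}.$$

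The prefactor is at least $1/R$. Also $\chi\gtrsim1$ on $\{|t|\ge R\}$, and $\chi(\pm h)\lesssim R^{-2}$. Taking imaginary parts in (8) and using $\int g^2\,dt=\int g\,d\nu=1$, we get

$$\int\chi g^2\,dt\le\chi(h)+R\,|\operatorname{Re}(u^2-AB)|.$$

Splitting the kernel $k$ at distance $R$ shows that

$$\|H\|_{L^2(|t|\ge2R)}\lesssim\|g\|_{L^2(|t|\ge R)}+1/R.$$

Combining these estimates with $r=2R$, we obtain

$$r\int_{|t|\ge r}H^2\le C\Lambda^{3/2}+C\Lambda^2\frac{\log^2r}r\qquad(r\ge8,\ r\theta\le1).$$

This is trivially true when $r>m/2$. The last term is at most $\Lambda^2/2$ once $r$ exceeds an absolute constant. For smaller $r$, the left side is $O(1)$. Hence $\Lambda^2\le C\Lambda^{3/2}+\Lambda^2/2$, and so $\Lambda\lesssim1$. ∎

From now on, we use (11) with $\Lambda\lesssim1$.

### C.3. The residual near the origin

**Lemma 10.** *There is an absolute $\sigma_1>0$ such that, if $g\ge-\sigma^4$ on $\mathbb I$ and $2h\le\sigma\le\sigma_1$, then*

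$$J:=\int\big(g(s)+2sg'(s)\big)\nu_0(ds)\ge8\qquad\text{and}\qquad g^{(4)}(0)\gtrsim1.$$

*Proof.* Let $f(s)$ be either $g(s)$ or $sg'(s)-4g(s)$, and let $P$ be its cubic Taylor polynomial at zero. By Lemma 6, the coefficients of $P$ are $O(\sigma)$. Lemma 5(c) then gives $\int P\,d\nu_0=O(\sigma)$.

For $|s|\le\sigma^{1/5}$, a range that includes $\pm h$, Taylor's formula gives

$$|f(s)-P(s)|\lesssim\big(|f^{(4)}(0)|+\sigma^{1/5}\big)s^4.$$

At the remaining points of the support of $\nu_0$ we have $g(s)=0$. There $|g'(s)|\lesssim\sigma^2$, because $g\ge-\sigma^4$ and $|g''|\lesssim1$. So $|f(s)-P(s)|\lesssim\sigma\le\sigma^{1/5}s^4$ at those points. By Lemma 5(a),

$$\Big|\int f\,d\nu_0\Big|\lesssim|f^{(4)}(0)|+\sigma^{1/5}.$$

For $f=sg'-4g$ we have $f^{(4)}(0)=0$. Since $\int g\,d\nu_0=1$, it follows that $J=9+O(\sigma^{1/5})$.

For $f=g$, the same inequality gives $|g^{(4)}(0)|\gtrsim1$. If $g^{(4)}(0)$ were negative, then $g(s)\le C\sigma-cs^4$ at some small absolute $s>0$. This contradicts $g\ge-\sigma^4$ when $\sigma_1$ is small. ∎

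### C.4. Few spikes cannot suppress the side lobes

**Lemma 11.** *If $x$ is stationary with $n$ spikes, and $g\ge-\theta$ on $\mathbb I$ for some $\theta>0$, then $n\gtrsim\min\{m,1/\theta\}$.*

*Proof.* The zero measure is not stationary, so $n\ge1$. Let $d$ be a large and $\kappa$ a small absolute constant, and put $R=16dn$. It suffices to derive a contradiction from the assumptions $R\le m/4$ and $R\theta\le\kappa$. Under them, Lemma 10 applies with $\sigma=\max\{2h,\theta^{1/4}\}$. We look for a point $t\in[R/2,R]$ at which $W$ is large and $A$ is nearly constant.

*Step 1: $W$ is large.* Since $\int g'\,d\nu=0$, we may replace $\operatorname{ct}(t-s)$ in (9) by

$$\operatorname{ct}(t-s)-\operatorname{ct}t=\operatorname{cs}(t-s)\operatorname{cs}(t)\,\frac m\pi\sin\frac{\pi s}m.$$

As a function of $s\in[-1,1]$, this is $\operatorname{cs}^2(t)(s+O(1/R))$ in the $C^4$ norm. Likewise $\operatorname{cs}^2(t-s)=\operatorname{cs}^2(t)(1+O(1/R))$. By Lemmas 5(c) and 10, the contribution of $\nu_0$ to $W(t)$ is

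$$\operatorname{cs}^2(t)\big(J+O(1/R)\big)\ge7/R^2.$$

For $|s|\le R/4$, the new kernel is $O(|s|/R^2)$. By (6), (10) and (11), this part of $\mu$ contributes $O(\sqrt\theta R^{-3/2})=O(\sqrt\kappa/R^2)$.

Let $\omega$ be the restriction of $g'\mu$ to $\{|s|>R/4\}$. The unit neighborhood of these spikes has measure at most $2n$ and lies in $\{|s|\ge R/8\}$. By (6), (10), Hölder's inequality and Lemma 9,

$$\|\omega\|_{TV}\lesssim\sqrt\theta\,R^{-3/4}n^{1/4}\le\sqrt\kappa/R.$$

Kolmogorov's weak-type inequality for conjugate functions [17], which extends to finite measures by mollification, states that

$$\Big|\Big\{t\in\mathbb I:\Big|\int\operatorname{ct}(t-s)\,\omega(ds)\Big|>b\Big\}\Big|\le\frac{C\|\omega\|_{TV}}b\qquad(b>0).$$

By scaling, the constant does not depend on $m$. Since also $|\operatorname{ct}t|\lesssim1/R$, the contribution of $\omega$ is $O(\sqrt\kappa/R^2)$ outside a set of measure $R/8$. For small $\kappa$, we therefore have $W(t)\ge6/R^2$ outside that set.

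*Step 2: $A$ varies slowly.* Discard the points within distance $d$ of a spike of $x$. They have measure at most $2dn=R/8$. If $t$ remains and $|t'-t|\le1$, then Lemma 5(c), (6) and (11) give

$$|A'(t')|\lesssim\frac{\log R}{R^2}+G(t),\qquad G(t)=\int_{|s|>R/4}\frac{\mu(ds)}{(d+|t-s|)^2}.$$

By (6), Cauchy–Schwarz and Lemma 9,

$$\int_{R/2}^RG\,dt\lesssim\frac1d\int_{|s|>R/4}\frac{R^2}{|s|^2}\,\mu(ds)\lesssim\frac1d.$$

So $G(t)\lesssim1/(dR)$ outside a third set of measure $R/8$. For large $d$, every remaining $t$ satisfies $|A'|\le1/(2R)$ on $[t-1,t+1]$.

*Step 3: a negative lobe.* The three discarded sets cannot cover $[R/2,R]$, so we can fix a remaining point $t$. On the real line $B=\overline A$. Hence

$$6/R^2\le W(t)\le|A(t)|^2+|A(t)|\,|A'(t)|,$$

which gives $|A(t)|\ge1/R$. Choose $t'\in[t-1,t+1]$ with $e^{i\pi t'}A(t)=-i|A(t)|$. Then

$$\pi g(t')=\operatorname{Im}\big(e^{i\pi t'}A(t')\big)\le-\frac1R+\frac1{2R}.$$

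Thus $R\theta\ge1/(2\pi)$, a contradiction when $\kappa<1/(2\pi)$. ∎

### C.5. The upper bound

We return to the unnormalized iterates. For $1\le l<l_*$, Lemmas 7(a) and 5(a) give $h^4\lesssim V_l/\rho_l\le1$. Therefore

$$\sigma_l:=\max\{2h,(V_l/\rho_l)^{1/4}\}\asymp(V_l/\rho_l)^{1/4}.$$

*Few points are selected near the origin.* If $\sigma_l\le\sigma_1$, Lemmas 6 and 10 give

$$g_l(t)/\rho_l\ge ct^4-C|t|^5-C\sum_{p\le3}\sigma_l^{4-p}|t|^p.$$

So there are absolute constants $s_0\le1/2$ and $C_2\ge1/\sigma_1$ such that $g_l>0$ on $\{C_2\sigma_l\le|t|\le s_0\}$. If $\sigma_l>\sigma_1$, this set is empty. We take $h_0<s_0/2$.

Call $l$ *central* if $|t^{l+1}|\le s_0$. A central index thus has $|t^{l+1}|\le C_2\sigma_l$. By Lemma 6, $|g_l'|\lesssim\rho_l\sigma_l^3$ on $\{|t|\le(C_2+1)\sigma_l\}$. On the other hand, $g_l(t^{l+1})\le-c\rho_l\sigma_l^4$, while $g_l\ge0$ on $T^l$. It follows that

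$$\operatorname{dist}(t^{l+1},T^l)\gtrsim\sigma_l.$$

The central indices with $\sigma_l\in[\sigma,2\sigma]$ therefore give $c\sigma$-separated points in an interval of length $C\sigma$. There are $O(1)$ such indices for each $\sigma$, and $O(\log(1/h))$ central indices in all.

*Runs of other indices are short.* Suppose that $a,\dots,a+2q-1$ are not central, where $a,q\ge1$ and $a+2q\le l_*$. Let $\bar x$ minimize the loss over all nonnegative measures on $T^a\cup\{|t|\ge s_0\}$. By Carathéodory's theorem, we may take it finitely supported. Put $\bar g=K*(\bar x-\dot x)$ and $\bar\rho=\|\bar g\|_2>0$. The optimality conditions show that $\bar x$ is stationary and that Lemma 9 applies to it with $\theta=0$.

For $a\le l\le a+2q$, put $\Gamma_l=\rho_l^2-\bar\rho^2\ge0$ and $\Delta=g_l-\bar g$. Since $\int g_l\,dx^l=0$, expanding $\bar\rho^2=\|g_l-\Delta\|_2^2$ gives

$$\Gamma_l=-2\int g_l\,d\bar x-\|\Delta\|_2^2.$$

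Let $R=h^{-4}$, and split the integral into three parts.

- The spikes of $\bar x$ with $|t|<s_0$ lie in $T^l$, where $g_l\ge0$.
- Those with $s_0\le|t|\le R$ have total mass $O(\bar\rho\log R)$, by Lemma 5(a), (6) and (11).
- At the remaining spikes, $g_l=\Delta$. By $|\Delta|\lesssim k*|\Delta|$, (6) and Lemma 9, they contribute $O(\|\Delta\|_2\,\bar\rho/\sqrt R)$.

Maximizing over $\|\Delta\|_2$ and using $V_l\gtrsim h^4\bar\rho$, we obtain

$$\Gamma_l\le CV_l\bar\rho\log R+C\bar\rho^2/R\le YV_l,\qquad Y:=C\bar\rho\log(1/h).$$

For $a\le l<a+2q$, Lemma 7(b) gives

$$\Gamma_{l+1}\le\Gamma_l-V_l^2/2\le\Gamma_l-\Gamma_l^2/(2Y^2).$$

The first $q$ steps therefore yield $\Gamma_{a+q}\le2Y^2/q$. Each of the next $q$ steps decreases $\Gamma_l$ by at least $ch^8\bar\rho^2$. Since $\Gamma_{a+2q}\ge0$, we conclude that $q\lesssim h^{-4}\log(1/h)$.

Combining this with the count of central indices gives $l_*\lesssim h^{-4}\log^2(1/h)$. For small $h_0$ this is less than $\lfloor c_0h^{-8}\rfloor$. Hence $l_*=\tau-1$, which proves the upper bound on $\tau$.

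### C.6. The lower bound

Since $l_*=\tau-1$, Lemma 7 shows that $x^{\tau-1}$ is stationary and that $g_{\tau-1}\ge-Ch^4\rho_{\tau-1}$. By Lemma 11 with $\theta=Ch^4$, this iterate has at least $c\min\{m,h^{-4}\}$ spikes. It also has at most $\tau-1$ spikes, which completes the proof of Proposition 3. ∎
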